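# Sparse Representations of Piecewise-bandlimited Graph Signals: A Proof without Wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Chen, Varma, Singh and Kovačević that piecewise-bandlimited graph signals have sparse approximations in the local-set-based dictionary. We prune the decomposition tree until no local set meets two pieces. The atoms on the resulting sets form the Fourier basis of a single subgraph, and we truncate the expansion in that basis. The proof needs only the spectral theorem for symmetric matrices. It keeps the explicit error constant and lowers the number of atoms from $2KTs$ to $K(1+Tb)$. Here $K$ is the bandwidth, $T$ is the depth of the tree, $s$ is the number of edges between pieces, and $b\le s$ is the number of nodes needed to cover those edges.

## I. Introduction

Recursive partitioning is a common way to build localized representations on a graph. Examples include spanning tree wavelets [3], hierarchical Laplacian eigenbases [4], [5], graph wedgelets [6] and $hp$-adaptive trees [7]. When the partitions are fixed before the signal is seen, the basic question is how many atoms are needed for a signal whose discontinuities do not follow them.

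Chen, Varma, Singh and Kovačević answer this question in [1, Theorem 11]: a piecewise-bandlimited signal can be approximated by $2KTs$ atoms, with an error controlled by Laplacian eigenvalues. We take this as the main theorem of [1]. It is the most general sparsity result there, it contains the piecewise-constant dictionary bound, and the detection theorem rests on it. It is restated in [2, Theorem 4].

The proof in [1] constructs a Haar basis, proves it orthonormal, counts the wavelets activated by each edge, and converts wavelets into local sets. It then solves a constrained maximization on each local set and distributes a variation budget among the sets. In this paper, we select the local sets directly, so that one orthonormal expansion gives both the sparsity and the error.

**Contributions.**

- We prove the theorem, with its explicit constant, by one count and one chain of inequalities. No result of [1] or [2] is used.
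- The same proof removes the factor 2 and replaces the cut size by the size of any node cover of the cut.
- The piecewise-constant bounds, which are inputs to the earlier proof, become a corollary.

**Outline of the paper.** Section II fixes notation. Section III defines the signals and the dictionary and proves the theorem. Section IV deduces the piecewise-constant case. Section V compares the argument with earlier work.

## II. Signal Processing on Graphs

Let $G=(\mathcal V,\mathcal E,\mathrm W)$ be a connected undirected graph with $N\ge2$ nodes and positive edge weights. A graph signal is a vector $\mathbf x\in\mathbb R^N$. We write $\|\Delta\mathbf x\|_0$ for the number of edges $\{i,j\}$ with $x_i\ne x_j$.

A *local set* is a nonempty set $S\subseteq\mathcal V$ whose induced subgraph is connected. The Laplacian of this subgraph has eigenvalues
$$0=\lambda_1^{(S)}<\lambda_2^{(S)}\le\dots\le\lambda_{|S|}^{(S)}.$$
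We fix corresponding orthonormal eigenvectors $\mathbf v_k^{(S)}$ and extend them by zero outside $S$. The first is a multiple of the indicator $\mathbf 1_S$. We set $\lambda_k^{(S)}=\infty$ for $k>|S|$, and $1/\infty=0$.

For a partition $\Pi$ of $\mathcal V$ into local sets, let $\mathrm L_\Pi$ be the Laplacian of $G$ with all edges between different blocks deleted. This matrix is block diagonal. Hence the vectors $\mathbf v_k^{(S)}$ with $S\in\Pi$ form an orthonormal eigenbasis for it, and
$$\mathbf x^T\mathrm L_\Pi\mathbf x=\sum_{S\in\Pi}\sum_{k=1}^{|S|}\lambda_k^{(S)}\langle\mathbf x,\mathbf v_k^{(S)}\rangle^2. \tag{1}$$

## III. Representations of Piecewise-bandlimited Graph Signals

### A. Graph Signal Model

**Definition 1.** Let $\mathcal P$ be a partition of $\mathcal V$ into local sets, called *pieces*, and let $K\ge1$. A signal is *piecewise-bandlimited* on $\mathcal P$ with bandwidth $K$ if it lies in the span of the vectors $\mathbf v_k^{(P)}$ with $P\in\mathcal P$ and $k\le\min(K,|P|)$.

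The largest frequency available to such a signal is
$$\omega=\max_{P\in\mathcal P}\lambda^{(P)}_{\min(K,|P|)}.$$

A *boundary edge* joins two different pieces. Let $s$ be the number of boundary edges. In the notation of [1], $s=\|\Delta\mathbf x_{\rm PC}\|_0$, where $\mathbf x_{\rm PC}$ takes a different constant value on each piece.

Let $B$ be a smallest set of nodes containing an endpoint of every boundary edge, and let $b=|B|$. Choosing one endpoint per edge shows that $b\le s$.

### B. Graph Dictionary

#### 1) Design

A *decomposition tree* has root $\mathcal V$ at level 0. Each of its sets with at least two nodes is partitioned into two children, both local sets. The leaves are single nodes, and $T\ge1$ is the largest level. The tree need not be balanced and is chosen without knowledge of $\mathcal P$.

The dictionary $\mathrm D_{\rm LSPS}$ of [1] has as its columns, or *atoms*, the vectors $\mathbf v_k^{(S)}$ for all sets $S$ of the tree. We use only atoms with $k\le K$, so our results also hold for the smaller dictionary of [2].

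**Pruning.** Call a set of the tree *mixed* if it meets more than one piece. A mixed set has at least two nodes, so it has children. Start from the partition $\{\mathcal V\}$ and, while some block is mixed, replace it by its two children. Call the final partition $\mathcal Q$, and put
$$\mu=\min_{S\in\mathcal Q}\lambda_{K+1}^{(S)}>0,\qquad \mathrm L_{\rm cut}=\mathrm L_{\mathcal P}-\mathrm L_{\mathcal Q}.$$
Every block of $\mathcal Q$ lies in one piece. Thus $\mathrm L_{\rm cut}$ is the Laplacian of the edges that lie inside a piece and are cut by $\mathcal Q$. In particular, it is positive semidefinite.

For example, take the path on $\{1,\dots,8\}$ with repeated halving and with pieces $\{1,2,3\}$ and $\{4,\dots,8\}$. Three splits produce the blocks $\{1,2\}$, $\{3\}$, $\{4\}$ and $\{5,\dots,8\}$.

#### 2) Properties

**Theorem 1 (Sparse approximation).** *Let $\mathbf x$ be piecewise-bandlimited on $\mathcal P$ with bandwidth $K$. There is a coefficient vector $\mathbf a$ such that*
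$$\|\mathbf a\|_0\le K(1+Tb) \tag{2}$$
*and*
$$\|\mathbf x-\mathrm D_{\rm LSPS}\,\mathbf a\|_2^2\ \le\ \frac{\omega\|\mathbf x\|_2^2-\mathbf x^T\mathrm L_{\rm cut}\mathbf x}{\mu}. \tag{3}$$

*Proof.* A mixed set is connected and meets two pieces, so it contains a boundary edge and hence a node of $B$. Each node lies in at most $T$ mixed sets, at most one on each of the levels $0,\dots,T-1$. There are therefore at most $Tb$ mixed sets. Each split adds one block, so $|\mathcal Q|\le1+Tb$.

Expand $\mathbf x$ in the eigenbasis of $\mathrm L_{\mathcal Q}$, with coefficients $c_{S,k}=\langle\mathbf x,\mathbf v_k^{(S)}\rangle$. Let $\mathbf a$ keep the coefficients with $k\le K$ and be zero elsewhere. This gives (2).

If $\mu=\infty$, nothing is discarded and the error is zero. Otherwise, every discarded vector has eigenvalue at least $\mu$, so by (1),
$$\mu\,\|\mathbf x-\mathrm D_{\rm LSPS}\,\mathbf a\|_2^2=\mu\sum_{S\in\mathcal Q}\sum_{k>K}c_{S,k}^2\ \le\ \mathbf x^T\mathrm L_{\mathcal Q}\mathbf x\ =\ \mathbf x^T\mathrm L_{\mathcal P}\mathbf x-\mathbf x^T\mathrm L_{\rm cut}\mathbf x .$$
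Finally, (1) and Definition 1 give $\mathbf x^T\mathrm L_{\mathcal P}\mathbf x\le\omega\|\mathbf x\|_2^2$. $\square$

**Relation to the original statement.** Theorem 11 of [1] asserts that the sparsest $\mathbf a^*$ satisfying
$$\|\mathbf x-\mathrm D_{\rm LSPS}\,\mathbf a^*\|_2^2\le\epsilon_{\rm par}\|\mathbf x\|_2^2$$
has at most $2KTs$ nonzero entries. The tolerance is specified in its proof as
$$\epsilon_{\rm par}\|\mathbf x\|_2^2=\frac{\lambda_K\,\mathbf x^T\mathbf x-\mathbf x^T\mathrm L_{\rm cut}\mathbf x}{\min_S\lambda^{(S)}_{K+1}}.$$
There $\lambda_K$ is the band limit of the signal, $S$ ranges over the local sets used, and $\mathrm L_{\rm cut}$ collects the edges they cut in the graph on which the signal is bandlimited. For a piecewise-bandlimited signal, that graph is the disjoint union of the pieces and the band limit is $\omega$. The tolerance is then the right side of (3). For $s\ge1$, Theorem 1 gives
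$$\|\mathbf a^*\|_0\le K(1+Tb)\le K(1+Ts)\le 2KT\,\|\Delta\mathbf x_{\rm PC}\|_0,$$
which is the claim of [1].

Dropping the cut term gives the tolerance $\omega/\mu$, which does not depend on the coefficients of $\mathbf x$. Its maximum over the finitely many partitions into $C$ pieces is a single constant valid for all signals with $C$ pieces.

**Separate constants for the pieces.** The formula of [1] can also be read one piece at a time, and the same $\mathbf a$ satisfies that version. Apply the displayed chain in the proof to the restriction of $\mathbf x$ to a piece $P$. Only blocks inside $P$ contribute, so (3) holds for this restriction with
$$\omega_P=\lambda^{(P)}_{\min(K,|P|)},\qquad \mu_P=\min_{S\in\mathcal Q,\ S\subseteq P}\lambda^{(S)}_{K+1}.$$
The squared errors on different pieces add, so the total is at most $\max_P(\omega_P/\mu_P)\,\|\mathbf x\|_2^2$. As in [1], whether this ratio is small depends on the graph and the tree.

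**A single piece.** When $s=0$, Theorem 1 uses $K$ atoms. The bound printed in [1] allows none, and the bound $1+2KTs$ of [2] allows one. With the tolerance above, however, $K$ atoms can be necessary, so this case requires the correction in (2).

To see this, take a path on $K+1$ nodes with one edge of weight 1 and all others of weight $\eta$. The signals that agree at the ends of the first edge form a $K$-dimensional space with Rayleigh quotients at most $4\eta$. The difference of the indicators of those two ends has Rayleigh quotient at least 2. Hence $\omega/\mu\le2\eta$.

Let $U$ be the $K$-dimensional bandlimited space. For each set of fewer than $K$ atoms, choose a unit vector $\mathbf z\in U$ orthogonal to all of them. A unit signal in $U$ that these atoms approximate within the tolerance lies in the slab $|\langle\mathbf x,\mathbf z\rangle|\le\sqrt{2\eta}$. The number of slabs is bounded in terms of $K$, and the measure of each on the unit sphere of $U$ tends to zero with $\eta$. For small $\eta$, some unit signal in $U$ lies in none of them.

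## IV. Representations of Piecewise-constant Graph Signals

### A. Graph Signal Model

Given any $\mathbf x\in\mathbb R^N$, delete the edges $\{i,j\}$ with $x_i\ne x_j$ and take the connected components as pieces. Then $\mathbf x$ is constant on each piece, so it satisfies Definition 1 with $K=1$ and $\omega=0$. The boundary edges are exactly the deleted edges, so $b\le s=\|\Delta\mathbf x\|_0$.

### B. Graph Dictionary

#### 1) Design

The dictionary $\mathrm D_{\rm LSPC}$ consists of the indicators of the sets of the tree. The Haar matrix $\mathrm W_{\rm LSPC}$ has one constant column. For each set with children $S_1,S_2$, it also has a column proportional to $\mathbf 1_{S_1}/|S_1|-\mathbf 1_{S_2}/|S_2|$.

#### 2) Properties

**Corollary 1 (Exact sparse representation).** *Every $\mathbf x\in\mathbb R^N$ is a linear combination of at most $1+Tb$ atoms of $\mathrm D_{\rm LSPC}$. Moreover,*
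$$\|\mathrm W_{\rm LSPC}^T\mathbf x\|_0\le1+Tb\le1+T\|\Delta\mathbf x\|_0 .$$

*Proof.* The first claim is Theorem 1 with $K=1$ and $\omega=0$. For the second, the Haar vector of a set $S$ is supported on $S$ and sums to zero, so it is orthogonal to $\mathbf x$ unless $S$ is mixed. There are at most $Tb$ mixed sets, and the constant column contributes at most one more coefficient. $\square$

This recovers Theorem 9 and Corollary 1 of [1] in the form given in [2, Theorem 3 and Corollary 1]. The additive 1, omitted in [1], is needed for nonzero constant signals.

The bound $1+Tb$ is attained on a star. Every split into connected sets removes one leaf, so $T=N-1$, and the center covers all edges. A signal outside a finite union of proper subspaces has $b=1$ and needs $N=1+Tb$ atoms.

## V. Conclusions

The ingredients of the proof have close precedents.

- **Local-set dictionaries.** The theorem, its error formula and the separation of the variation into retained and cut edges are due to Chen, Varma, Singh and Kovačević [1]. Their count passes through Haar orthonormality, edge activations and a change of dictionary [1, Theorems 8 and 9, Corollary 1]. The same chain precedes the restated theorem in [2], although our comparison of the error estimates is with [1] only. The sets obtained from a Haar expansion are nested and may meet several pieces, whereas the error estimate needs disjoint sets inside pieces. Pruning produces such sets from the start.

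- **Counting by levels.** Charging a discontinuity once per level is the idea behind the wavelet bound of Sharpnack, Krishnamurthy and Singh [3], on which [1] builds. We apply it to sets instead of wavelets, and we charge nodes instead of edges.

- **Pruned trees and local bases.** Refining a partition to one drawn from a fixed tree is standard in the analysis of dyadic CART [8], [9]. Irion and Saito [4] select orthonormal bases from the Laplacian eigenvectors of recursively partitioned subgraphs. The later guarantees in [5]–[7] are expressed through smoothness classes or comparisons between trees.

- **Poincaré inequalities.** Our error estimate is the usual bound on a spectral tail. For local averages, it is a Poincaré inequality over a partition, as studied by Pesenson [10].

What this paper adds is the observation that the pruned partition serves both halves of the theorem. Its size is one more than the number of mixed sets, and its atoms diagonalize a Laplacian dominated by that of the pieces. The wavelet construction, the three results about it, the constrained maximization and the allocation of a variation budget are then unnecessary, and the resulting sparsity bound is stronger.
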